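\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, bbm}
\usepackage{enumerate, algorithm, booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib, hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{them}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem*{remk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\hP}{\widehat{\Pi}}
\newcommand{\hQ}{\widehat{Q}}

\begin{document}

\title{\bf Factor-adjusted multiple testing\\ without a majority of true nulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factor adjustment removes the common component of correlated test statistics. We determine when this can be done for arbitrary alternatives, which may be dense, weak and aligned with the loadings. If the factors are pervasive and a fraction $\pi_*$ of the hypotheses are true nulls, the minimax risk for the common component is, up to absolute constants and a vanishing term, the variance carried by its $\lfloor\log_2(1/\pi_*)\rfloor$ leading principal components. A procedure that matches the oracle for every mean vector exists if and only if no single latent factor dominates. Adjustment for general alternatives is thus impossible with a few strong factors and possible with many. For generic loadings, it is achieved by one least squares fit of transformed t-statistics.
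\end{abstract}

\section{Introduction}

The procedures of \cite{bh} and \cite{sts} control the false discovery rate (FDR) for independent or weakly dependent p-values. In genomics and finance, the test statistics usually share latent sources of variation. These can destabilize the false discovery proportion, and they add noise to every test. \cite{leek} and \cite{friguet} proposed to estimate and subtract them, in the model
\begin{equation}\label{equ:model-i}
y_{ij}=\alpha_j+\beta_j'x_i+\gamma_j'z_i+\varepsilon_{ij}\quad\text{for}\quad i\leq n,\ j\leq m,
\end{equation}
where $x_i$ is observed, $z_i\in\R^q$ is latent, and the hypotheses are $\alpha_j=0$. The benchmark is an oracle that subtracts the true common component. The difficulty is that nonzero $\alpha_j$ can imitate a factor.

Existing guarantees exclude such imitation by assumption. \cite{fhg}, \cite{wang}, \cite{farm} and \cite{lan} take the alternatives to be sparse. \cite{glx} take them to be unrelated to the loadings, and \cite{ruv} use hypotheses known to be null. \cite{duwu} asked for a method that works for any proportion of alternatives. Their AdaFAT finds the true nulls with the unadjusted t-tests and estimates the factors from them. Its analysis keeps the nonzero $|\alpha_j|$ bounded below, so the non-null t-statistics are of order $\sqrt n$ and are already separated from the null ones before adjustment. \cite{harada} also allows any proportion, with a fixed number of factors, known loadings, diverging signals and an estimator assumed to be localized near the truth.

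For signals of the same order as the noise, known results suggest a barrier at one half. In the location model, \cite{kg} prove that the null mean can be estimated consistently if and only if the nulls outnumber the alternatives by much more than $\sqrt m$; see \cite{rv} for the limits on testing when the alternative distributions are unrestricted. In regression with a majority of outliers, one can recover only a list of candidate coefficients \citep{kkk,ry}.

In this paper, we answer the question of \cite{duwu} with no condition on the size or direction of the alternatives, and we find that the barrier belongs to models with few factors. Let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of $\sum_j\gamma_j\gamma_j'$. For pervasive factors, there are three results.
\begin{enumerate}[(i)]
\item If at least a fraction $\pi_*$ of the hypotheses are null, the minimax mean square error for the common component is, up to a vanishing term, between $0.3$ and $15$ times
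\[
\frac1m\sum_{l\leq\log_2(1/\pi_*)}\lambda_l .
\]
Each halving of the null proportion costs one principal component. The majority rule is the case of an empty sum.
\item If $\lambda_1=o(m)$, one procedure controls the FDR asymptotically and makes all but $o(m)$ of the oracle's discoveries, uniformly over \emph{all} $\alpha\in\R^m$. The factors may jointly explain most of the variance. If $\lambda_1\neq o(m)$, no procedure matches the oracle, even when half of the hypotheses are null and the covariance matrix is known.
\item For generic loadings with $\lambda_1=o(m)$, the adjustment has a closed form.
\end{enumerate}
The loadings and variances are unknown, and the only restriction on the dimensions is that $q$ is of smaller order than $m$ and the residual degrees of freedom.

Several tools are borrowed. The Fourier estimator of a null proportion is due to \cite{jincai} and \cite{jin}. The bound on the number of candidates is the anti-concentration argument of \cite{kkk}. Selecting the smallest candidate is akin to decoding against a jammer that does not know the message \citep{cn}. The closed form is related to the observation of \cite{brillinger} that least squares recovers a direction through a nonlinear link. To our knowledge, results (i)--(iii) are new.

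Section \ref{sec:des} gives the model and the procedures, and Section \ref{sec:mai} states the theorems. Section \ref{sec:num} works through an example, and Section \ref{sec:con} concludes.

\begin{remk}
For $x,y\in\R^m$, write $\langle x,y\rangle_m=x'y/m$ and $\|x\|_m=\|x\|/\sqrt m$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\circ$ is the entrywise product, and $Q(X)=I_n-X(X'X)^{-1}X'$. Limits are taken as $m\to\infty$, and $n$, $q$ and all parameters may depend on $m$. The letter $C$ denotes constants that do not depend on $m$, $\alpha$ or the $\beta_j$, and bounds involving $C$ are asserted for large $m$. All $O_p$ terms are uniform over the stated set of $\alpha$.
\end{remk}

\section{Model Description}\label{sec:des}

\subsection{Model Setup}

We test $H_{0j}:\alpha_j=0$ against $\alpha_j\neq0$ for $j\leq m$. In matrix form, model (\ref{equ:model-i}) is
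\[
Y=\one_n\alpha'+XB+Z\Gamma+E,
\]
with $X\in\R^{n\times p}$ and $\Gamma=(\gamma_1,\ldots,\gamma_m)\in\R^{q\times m}$. The rows of $Z$ are $N(0,I_q)$ and those of $E$ are $N(0,\Sigma_\varepsilon)$. We condition on $X$. The parameters are nonrandom, and $\alpha$ may depend on $\Gamma$ in any way. Put
\[
\Sigma=\Gamma'\Gamma+\Sigma_\varepsilon,\qquad s_j^2=\Sigma_{jj},\qquad\sigma_j^2=(\Sigma_\varepsilon)_{jj}.
\]
Following \cite{duwu}, let $c_n=\|Q(X)\one_n\|$ and
\begin{equation}\label{equ:reg}
\vartheta=Y'Q(X)\one_n/c_n=\mu+f+\eta,\qquad\mu=c_n\alpha,\qquad f=\Gamma'\zeta,
\end{equation}
where $\zeta\sim N(0,I_q)$ and $\eta\sim N(0,\Sigma_\varepsilon)$ are independent. We call $f$ the common component. It lies in the column space $\mathcal V$ of $\Gamma'$, whose orthogonal projection we denote by $\Pi$. Set $\lambda_l=0$ for $l>q$, and
\[
\Lambda_r=(\lambda_1+\cdots+\lambda_r)/m,\qquad\Lambda_0=0.
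\]

Let $N=n-p-1$, and let the columns of $O\in\R^{n\times N}$ be an orthonormal basis of the orthogonal complement of $(\one_n,X)$. The residual matrix $W=O'Y$ has independent $N(0,\Sigma)$ rows. The data $Y$ are equivalent to the three independent pieces $X'Y$, $\vartheta$ and $W$. The original, oracle and adjusted statistics are
\[
t_{ori,j}=\frac{\vartheta_j}{\hat s_j},\qquad
t_{ora,j}=\frac{\vartheta_j-f_j}{\sigma_j},\qquad
t_{adj,j}=\frac{\vartheta_j-\hat f_j}{\hat\sigma_j},
\]
with the estimators defined next.

\subsection{Methodology}

There is one tuning sequence $\kappa=\kappa_m$, which tends to zero slowly. Put $\omega=\frac12\sqrt{\log(1/\kappa)}$, so that $\omega\to\infty$.

Fix an orthonormal eigenbasis of $\widehat\Sigma=W'W/N$. Let $\hP$ project onto the eigenvectors whose eigenvalues exceed $(m+N)/(\kappa N)$, and let $\hQ_r$ project onto the orthogonal complement of the $r$ leading eigenvectors. Define
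\[
\hat s_j^2=\widehat\Sigma_{jj},\qquad\hat\sigma_j^2=[(I-\hP)\widehat\Sigma(I-\hP)]_{jj}\leq\hat s_j^2 .
\]
For $x\in\R$ and $u\in[0,1]$, consider the deconvolution kernel
\begin{equation}\label{equ:k}
k(x,u)=2\int_0^1(1-t)\,e^{t^2\omega^2u^2/2}\cos(t\omega x)\,dt .
\end{equation}
If $\xi\sim N(0,1)$, then
\begin{equation}\label{equ:K}
\E\,k(x+u\xi,u)=K(x):=\left\{\frac{\sin(\omega x/2)}{\omega x/2}\right\}^2,
\end{equation}
which approximates the indicator of $x=0$. Hence
\[
\hat\pi(g)=\frac1m\sum_{j=1}^mk\left(\frac{\vartheta_j-g_j}{\hat s_j},\frac{\hat\sigma_j}{\hat s_j}\right)
\]
estimates the proportion of hypotheses that would be null if $g$ were the common component.

When the nulls are a minority, maximizing $\hat\pi$ can select a false candidate $f+u$. However, the possible offsets $u$ are determined by the parameters, whereas $f$ is random. If $f$ is spread over many directions, it is nearly orthogonal to each offset, and $\|f+u\|_m^2\approx\|f\|_m^2+\|u\|_m^2$. We therefore select the \emph{smallest} candidate that reveals enough nulls.

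\begin{algorithm}[H]
\caption{MinFAT, with null proportion $\pi_*\in(0,1]$ and integer $r\geq0$}
\begin{enumerate}[(S1)]
\item Form the compact set
\[
\mathcal G=\{g:\ \hP g=g,\ \|g\|_m\leq\omega,\ \hat\pi(g)\geq\pi_*-1/\omega\};
\]
\item Let $\hat g$ minimize $\|\hQ_rg\|$ over $\mathcal G$, with $\hat g=0$ if $\mathcal G$ is empty;
\item Return $\hat f=\hQ_r\hat g$.
\end{enumerate}
\end{algorithm}

The MinFAT requires a nonconvex search. To avoid it, we return to the idea of screening by the original t-tests, and replace the screening by a transformation. Let
\[
\psi(x)=\int_0^xk(y,1)\,dy,\qquad\Psi(x)=\int_0^xK(y)\,dy .
\]
The Hermite expansion of the transformed statistic is
\begin{equation}\label{equ:herm}
s_j\psi(\vartheta_j/s_j)=s_j\Psi(\mu_j/s_j)+K(\mu_j/s_j)\,(f_j+\eta_j)+\text{terms of degree two or more}.
\end{equation}
Since $|\Psi|\leq4/\omega$, the transformation erases every mean, whatever its size. Since $K(0)=1$, it keeps the common component on the true nulls. The remaining terms are large, but with many generic factors they are nearly orthogonal to $\mathcal V$, and a projection removes them.

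\begin{algorithm}[H]
\caption{DecFAT}
\begin{enumerate}[(S1)]
\item Transform the original t-statistics to $\hat y_j=\hat s_j\psi(t_{ori,j})$;
\item With $\hat h_j=\hat s_j^2-\hat\sigma_j^2$, compute $\hat d=\sum_j\hat h_j\psi'(t_{ori,j})\big/\sum_j\hat h_j$;
\item Return $\hat f=\hP\hat y/\hat d$, or $\hat f=0$ if this is undefined.
\end{enumerate}
\end{algorithm}

\begin{remk}
Least squares and the usual robust regression estimators are equivariant: $\hat f(\vartheta+u)=\hat f(\vartheta)+u$ for $u\in\mathcal V$. Let $\mu$ equal $u$ on half of the indices and zero elsewhere. The errors of such an estimator under $\mu$ and $\mu-u$ differ by $u$, so its maximal risk is infinite once half of the hypotheses may be false. Neither of our estimators is equivariant.
\end{remk}

\subsection{Multiple Testing Framework}

Let $\mathcal I_0$ be the set of true nulls, $m_0=|\mathcal I_0|$, $m_1=m-m_0$, and
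\[
\mathcal A(\pi_*)=\{\alpha\in\R^m:\ m_0\geq\lfloor\pi_*m\rfloor\}.
\]
For a rejection set $\mathcal R$, define
\[
\mathrm{FDP}(\mathcal R)=\frac{|\mathcal R\cap\mathcal I_0|}{\max\{|\mathcal R|,1\}},\qquad
S(\mathcal R)=|\mathcal R\setminus\mathcal I_0|,\qquad
\mathrm{POW}(\mathcal R)=\frac{S(\mathcal R)}{\max\{m_1,1\}}.
\]
The p-values are $p_{\cdot,j}=2\Phi(-|t_{\cdot,j}|)$, with $p_{adj,j}=1$ if $\hat\sigma_j=0$. Let $R_\cdot(t)$ count the p-values not exceeding $t$, and let $V_\cdot(t)$ count the null ones among them. Fix a level $\tau\in(0,1)$ and $\nu\in[0,1)$, and put
\[
\hat\pi_{0,\cdot}=\frac{m-R_\cdot(\nu)}{(1-\nu)m}.
\]
As in \cite{duwu}, the oracle is the procedure of \cite{sts} applied to $t_{ora}$. It rejects $\mathcal R_{ora}=\{j:p_{ora,j}\leq t^*\}$, where $t^*$ is the largest $t\leq1$ with $\hat\pi_{0,ora}\,mt\leq\tau\max\{R_{ora}(t),1\}$. The choice $\nu=0$ gives the Benjamini--Hochberg procedure.

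We say that $\mathcal R$ \emph{matches the oracle on} $\mathcal A\subset\R^m$ if
\begin{equation}\label{equ:match}
\sup_{\alpha\in\mathcal A,\,B}\ \E\left[\{\mathrm{FDP}(\mathcal R)-\tau\}_++\frac{\{S(\mathcal R_{ora})-S(\mathcal R)\}_+}{m}\right]\to0 .
\end{equation}
This implies $\mathrm{FDR}\leq\tau+o(1)$ on $\mathcal A$. It also implies $\mathrm{POW}(\mathcal R)\geq\mathrm{POW}(\mathcal R_{ora})-o_p(1)$ whenever $m_1/m$ stays away from zero. The following rule needs no knowledge of the null proportion. Put $\delta_m=1/\log\omega$.

\begin{algorithm}[H]
\caption{Rejection rule}\label{alg:test}
\begin{enumerate}[(S1)]
\item If $m^{-1}\sum_j\psi'(t_{ori,j})\leq\tau/2$, reject all hypotheses and stop;
\item Compute $\hat f$ by the DecFAT, or by the MinFAT with $\pi_*=\tau/4$ and $r=0$;
\item Find the largest $\hat t\leq1$ such that
\[
R_{adj}(\hat t)\geq\delta_mm\quad\text{and}\quad\hat\pi_{0,adj}\,m\hat t\leq(\tau+\delta_m)R_{adj}(\hat t),
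\]
and reject $\{j:p_{adj,j}\leq\hat t\}$. Reject nothing if there is no such $\hat t$.
\end{enumerate}
\end{algorithm}

\section{Analytical Results}\label{sec:mai}

\subsection{Model Assumptions}

Let $b\geq1$ be a constant. Write $w_j=\|\gamma_j\|^2/\|\Gamma\|_F^2$ and $w(J)=\sum_{j\in J}w_j$. We use the following conditions.
\begin{enumerate}[(C1)]
\item $(\one_n,X)$ has rank $p+1$, and the $(z_i',\varepsilon_i')$ are i.i.d.\ $N(0,\mathrm{diag}\{I_q,\Sigma_\varepsilon\})$ and independent of $X$;
\item $\Gamma$ has rank $q$, with $1\leq q\leq\kappa^2\min\{m,N\}$, and $\|\gamma_j\|^2\leq b$, $\sigma_j^2\geq1/b$, $\|\Sigma_\varepsilon\|\leq b$;
\item for every $\delta>0$ there is $\rho(\delta)>0$ such that, for large $m$,
\[
\sum_{j\in J}\gamma_j\gamma_j'\succeq\rho(\delta)\,\Gamma\Gamma'\quad\text{whenever }|J|\geq\delta m;
\]
\item $\lambda_1\leq\kappa m$;
\item $\|\gamma_j\|^2\geq1/b$ for all but $\kappa m$ indices, and for every $J\subset\{1,\ldots,m\}$,
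\[
\Big\|(\Gamma\Gamma')^{-1/2}\Big(\sum_{j\in J}\gamma_j\gamma_j'-w(J)\,\Gamma\Gamma'\Big)\Big\|_F^2\leq\kappa m .
\]
\end{enumerate}

\begin{assu}\label{assu1}
Conditions (C1), (C2) and (C3) hold.
\end{assu}
\begin{assu}\label{assu2}
Conditions (C1), (C2), (C4) and (C5) hold.
\end{assu}

No condition involves $\alpha$, an eigenvalue gap, or a relation between $\log m$ and $n$. All conditions remain true when $\kappa$ is increased, so any sequence that tends to zero slowly enough can be used.

Condition (C3) is our form of pervasiveness: every positive fraction of the tests sees every factor. Some condition of this kind is needed even if $\mathcal I_0$ is known, because a factor that loads only on alternatives cannot be separated from $\alpha$. Condition (C4) says that no latent factor dominates; observed factors in $X$, such as the market, are unrestricted. Condition (C5) says that all groups of tests have, on average over directions, proportional loading second moments.

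\subsection{Main Results}

We first check that the conditions hold for generic loadings, with any profile of factor strengths allowed by (C4) in part (b). The proofs are in the appendices.

\begin{prop}\label{pro:gen}
Let $q=o(m)$ and $\gamma_j=a_jA^{1/2}g_j$. Here $A$ is diagonal and positive definite with trace one, and the numbers $a_j$ are bounded away from $0$ and $\infty$. The entries of $g_1,\ldots,g_m$ are drawn independently from a fixed bounded law with mean zero and variance one.
\begin{enumerate}[(a)]
\item If this law has a bounded density, then for every $\delta>0$ there is $\rho(\delta)>0$ for which the inequality in (C3) holds with probability tending to one.
\item If $\|A\|+q/m=o(\kappa)$, then (C4) and (C5) hold, for a suitable $b$, with probability tending to one.
\end{enumerate}
\end{prop}

The next proposition collects what we need from the residuals. Write $s=(s_j)$ and $\sigma=(\sigma_j)$.

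\begin{prop}\label{pro:pca}
Under (C1) and (C2), the following hold with probability at least $1-C\kappa$:
\begin{enumerate}[(a)]
\item $\|(I-\Pi)\hP\|^2\leq C\kappa$ and $\|(I-\hP)\Gamma'\|_F^2\leq C\kappa m$;
\item $\|\hat s-s\|_m^2+\|\hat\sigma-\sigma\|_m^2\leq C\kappa$;
\item $\|\widehat\Sigma-\Gamma'\Gamma\|\leq C\sqrt\kappa\,m$.
\end{enumerate}
\end{prop}

Our first theorem gives the cost of arbitrary alternatives.

\begin{them}\label{the:risk}
Fix $\pi_*\in(0,1]$ and let $r_*=\lfloor\log_2(1/\pi_*)\rfloor$.
\begin{enumerate}[(a)]
\item Under (C1), every estimator, even one that knows $\Gamma$ and $\Sigma_\varepsilon$, satisfies
\[
\sup_{\alpha\in\mathcal A(\pi_*),\,B}\E\|\hat f-f\|_m^2\geq0.3\,\Lambda_{r_*}.
\]
\item Under Assumption \ref{assu1}, the MinFAT with $r=r_*$ satisfies
\[
\sup_{\alpha\in\mathcal A(\pi_*),\,B}\E\|\hat f-f\|_m^2\leq15\,\Lambda_{r_*}+C/\omega .
\]
More generally, with any $r\geq0$ it satisfies
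\begin{equation}\label{equ:tail}
\sup_{\alpha\in\mathcal A(\pi_*),\,B}\E\|\hat f-\hQ_rf\|_m^2\leq14\,r_*\lambda_{r+1}/m+C/\omega .
\end{equation}
\end{enumerate}
\end{them}

For $q$ factors of equal strength, the risk is at most of order $\log(1/\pi_*)/q$, plus the vanishing term. If there are $r$ dominant factors and many small ones, (\ref{equ:tail}) shows that all the small ones can still be removed. The second theorem shows that no search is needed for generic loadings.

\begin{them}\label{the:dec}
Under Assumption \ref{assu2}, for every fixed $\pi_*>0$, the DecFAT satisfies
\[
\|\hat f-f\|_m=O_p(1/\omega)\quad\text{uniformly over }\alpha\in\mathcal A(\pi_*).
\]
\end{them}

Finally, we characterize when the oracle can be matched for general alternatives.

\begin{them}\label{the:test}
\begin{enumerate}[(a)]
\item Run Algorithm \ref{alg:test} with the MinFAT under Assumption \ref{assu1} and (C4), or with the DecFAT under Assumption \ref{assu2}. Its rejection set $\mathcal R$ satisfies
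\[
\inf_{\alpha\in\R^m,\,B}\ \PP\big(\mathrm{FDP}(\mathcal R)\leq\tau+2\delta_m\ \text{ and }\ |\mathcal R_{ora}\setminus\mathcal R|\leq2\delta_mm\big)\to1 .
\]
\item Under Assumption \ref{assu1}, if $\tau<1/2$ and $\limsup\lambda_1/m>0$, then no procedure matches the oracle on $\mathcal A(1/2)$, even if it knows $\Gamma$ and $\Sigma_\varepsilon$.
\end{enumerate}
Consequently, under Assumption \ref{assu1} and for $\tau<1/2$, some procedure matches the oracle on $\R^m$ if and only if $\lambda_1=o(m)$.
\end{them}

Part (b) applies to a fixed number of strong factors satisfying (C3). In that setting, a restriction on the alternatives such as the one in \cite{duwu} cannot be dropped by any method.

\section{Numerical Illustration}\label{sec:num}

The numbers in this section are exact normal probabilities. Take $\Sigma_\varepsilon=I_m$, $\|\gamma_j\|^2=3$ and $\Gamma\Gamma'=(3m/q)I_q$. The factors explain $75\%$ of the variance for every $q$, while $\lambda_1/m=3/q$. At p-value threshold $0.05$, a signal $|\mu_j|=3$ is detected with probability $0.32$ without adjustment and $0.85$ by the oracle. So the gain from adjustment does not diminish when $\lambda_1=o(m)$.

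Now let $\mu_j=0$ for one fifth of the indices and $\mu_j=\gamma_j'v$ for the others, where $\|v\|^2=q$. The points $(\gamma_j,\vartheta_j)$ scatter around two hyperplanes, with coefficients $\zeta$ and $\zeta+v$. The false one carries four times as many points, so a majority or plurality rule chooses it. The probability that it also has the smaller norm is $\Phi(-\sqrt q/2)$:
\begin{center}
\begin{tabular}{lccccc}
\toprule
$q$ & 1 & 3 & 10 & 30 & 60\\
\midrule
$\PP(\|\zeta+v\|<\|\zeta\|)$ & 0.31 & 0.19 & 0.057 & 0.0031 & 0.00005\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:con}

In this paper, we show that only the leading principal components obstruct factor adjustment under general alternatives. When none of them dominates, the oracle can be matched with no assumption on $\alpha$, and for generic loadings a transformation of the original t-statistics suffices.

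The results have limits. They use normality and the zero mean of the latent factors. The remainders decay logarithmically, and we have not studied finite-sample tuning. The power guarantee concerns discoveries of order $m$, so it says nothing about very sparse signals. It remains open whether the bound of Theorem \ref{the:risk}(b) can be attained in polynomial time under Assumption \ref{assu1} alone.

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{pro:gen}}

We use standard facts from \cite{vershynin}. Since $q=o(m)$, with probability tending to one
\begin{equation}\label{equ:cov}
\tfrac12I_q\preceq\frac1m\sum_jg_jg_j'\preceq2I_q .
\end{equation}

(a) For unit $v$, the density of $v'g_1$ is at most $\sqrt2$ times the bound on the density of an entry \citep{rudelson}. Hence there is $h=h(\delta)>0$ with $\PP(|v'g_1|\leq h)\leq\delta/4$ for all such $v$. Slabs in $\R^q$ have VC dimension $O(q)$. So with probability tending to one, every slab $\{|v'g|\leq h\}$ contains at most $\delta m/2$ of the $g_j$. Then $\sum_{j\in J}g_jg_j'\succeq(h^2\delta m/2)I_q$ whenever $|J|\geq\delta m$. The claim follows from (\ref{equ:cov}) and the bounds on $a_j$.

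(b) By (\ref{equ:cov}), $\lambda_1\leq Cm\|A\|$, which gives (C4). Independence of the entries gives $\mathrm{var}(g_1'Hg_1)\leq C\|H\|_F^2$ for every matrix $H$. As $\|A\|_F^2\leq\|A\|$, the fraction of indices with $g_j'Ag_j<1/2$ is $O_p(\|A\|)=o_p(\kappa)$. This is the first part of (C5).

For the second part, let $U_j=(g_jg_j'-I_q)A^{1/2}$ and
\[
\Xi=\sup_{\theta\in[-1,1]^m}\Big\|\frac1m\sum_j\theta_jU_j\Big\|_F=\sup_{\|H\|_F\leq1}\frac1m\sum_j|\mathrm{tr}(H'U_j)| .
\]
By symmetrization and the contraction inequality,
\[
\E\,\Xi\leq\sup_{\|H\|_F\leq1}\E|\mathrm{tr}(H'U_1)|+4\sqrt{\E\|U_1\|_F^2/m}\leq C\sqrt{\|A\|}+C\sqrt{q/m}.
\]
Given $J$, put $\theta_j=1_{\{j\in J\}}-w(J)$ and $H_J=m^{-1}\sum_j\theta_ja_j^2g_jg_j'A^{1/2}$. This matrix is within Frobenius distance $C\Xi$ of a multiple of $A^{1/2}$. It is also orthogonal to $A^{1/2}$, because $\mathrm{tr}(H_JA^{1/2})=m^{-1}\sum_j\theta_j\|\gamma_j\|^2=0$. Therefore $\|H_J\|_F\leq C\Xi$. Under (\ref{equ:cov}), the left side of the display in (C5) equals
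\[
m^2\,\mathrm{tr}\Big\{H_J'\Big(\sum_ja_j^2g_jg_j'\Big)^{-1}H_J\Big\}\leq Cm\,\Xi^2=o_p(\kappa m),
\]
simultaneously for all $J$. \qed

\section{Proof of Proposition \ref{pro:pca}}

Write $W=\bar Z\Gamma+\bar E$, with $\bar Z=O'Z$ and $\bar E=O'E$. Condition (C2) gives $\min\{m,N\}\geq\kappa^{-2}$ and $q(m+N)\leq2\kappa^2mN$. By the singular value bounds for Gaussian matrices \citep{ds}, with probability at least $1-2e^{-N/32}$,
\[
\|\bar E\|^2\leq C(m+N)\quad\text{and}\quad\bar Z'\bar Z\succeq(N/4)I_q .
\]
We work on this event. The matrix $\hP$ projects onto the right singular vectors of $W$ with singular value above $\ell=\sqrt{(m+N)/\kappa}$. Since $\|\bar E\|<\ell$, Weyl's inequality shows that $\hP$ has rank at most $q$.

(a) A unit vector $x$ in the range of $\hP$ can be written as $W'a$ with $\|a\|\leq1/\ell$. Then $(I-\Pi)x=(I-\Pi)\bar E'a$ has squared norm at most $C\kappa$. Next, $\|W(I-\hP)\|\leq\ell$, so $\bar Z\Gamma(I-\hP)$ has norm at most $2\ell$ and rank at most $q$. Thus
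\[
\frac N4\|\Gamma(I-\hP)\|_F^2\leq\|\bar Z\Gamma(I-\hP)\|_F^2\leq4q\ell^2\leq8\kappa mN .
\]

(b) The matrix $W(I-\hP)-\bar E=\bar Z\Gamma(I-\hP)-\bar E\hP$ has squared Frobenius norm at most $C\kappa mN$. If $\sqrt N\tilde\sigma_j$ is the norm of the $j$th column of $\bar E$, it follows that $\|\hat\sigma-\tilde\sigma\|_m^2\leq C\kappa$. Both $N\tilde\sigma_j^2/\sigma_j^2$ and $N\hat s_j^2/s_j^2$ are $\chi^2_N$ variables, so
\[
\E\|\tilde\sigma-\sigma\|_m^2+\E\|\hat s-s\|_m^2\leq C/N\leq C\kappa^2 .
\]
Markov's inequality gives (b).

(c) We have $\E\|\widehat\Sigma-\Sigma\|_F^2=\{(\mathrm{tr}\,\Sigma)^2+\mathrm{tr}\,\Sigma^2\}/N\leq C\kappa^2m^2$ and $\|\Sigma-\Gamma'\Gamma\|\leq b\leq b\kappa^2m$. Apply Markov's inequality again. \qed

\section{Proof of Theorem \ref{the:risk}}\label{app:risk}

From now on, $\mathcal E$ is the event on which the conclusions of Proposition \ref{pro:pca} hold. It depends only on $W$. Put $M=e^{\omega^2}=\kappa^{-1/4}$, and note that every positive power of $\kappa$ is of smaller order than every power of $1/\omega$. We begin with two lemmas.

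\begin{lem}\label{lem:ker}
We have $0\leq K(x)\leq\min\{1,4/(\omega x)^2\}$, $|\Psi|\leq4/\omega$, and $\E\psi(x+\xi)=\Psi(x)$ for $\xi\sim N(0,1)$. For $x\in\R$ and $u\in[0,1]$,
\begin{equation}\label{equ:kb}
(1+x^2)|k(x,u)|+(1+|x|)|\partial_xk(x,u)|+|\partial_uk(x,u)|+|\psi(x)|\leq CM .
\end{equation}
Under (C2), uniformly in $x$, each of
\[
\Big|k\Big(\frac x{\hat s_j},\frac{\hat\sigma_j}{\hat s_j}\Big)-k\Big(\frac x{s_j},\frac{\sigma_j}{s_j}\Big)\Big|,\quad
\Big|\psi'\Big(\frac x{\hat s_j}\Big)-\psi'\Big(\frac x{s_j}\Big)\Big|,\quad
\Big|\hat s_j\psi\Big(\frac x{\hat s_j}\Big)-s_j\psi\Big(\frac x{s_j}\Big)\Big|
\]
is at most $CM(|\hat s_j-s_j|+|\hat\sigma_j-\sigma_j|)$.
\end{lem}

\begin{proof}
Identity (\ref{equ:K}) follows from $\E\cos(t\omega(x+u\xi))=e^{-t^2\omega^2u^2/2}\cos(t\omega x)$, and it gives the bounds on $K$ and $\Psi$. The function $(1-t)e^{t^2\omega^2u^2/2}$ vanishes at $t=1$. On $[0,1]$, it and its first two derivatives in $t$ are bounded by $C\omega^4e^{\omega^2/2}$. For $|x|>1$, integrate by parts twice in (\ref{equ:k}) to bound $k$, and once to bound $\partial_xk$. The other bounds on $k$ and its derivatives are direct, and integrating the bound on $k$ bounds $\psi$. This proves (\ref{equ:kb}). The functions $\E\psi(x+\xi)$ and $\Psi(x)$ have the same derivative and vanish at zero, so they are equal.

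For the last claim, use $\hat\sigma_j\leq\hat s_j$ to get
\[
|\hat\sigma_j/\hat s_j-\sigma_j/s_j|\leq(|\hat s_j-s_j|+|\hat\sigma_j-\sigma_j|)/s_j .
\]
The bounds on $k$ and $x\partial_xk$ give
\[
|k(x/\hat s_j,u)-k(x/s_j,u)|\leq CM\min\{1,|\log(\hat s_j/s_j)|\}\leq CM|\hat s_j-s_j| .
\]
Finally, the derivative of $a\mapsto a\psi(x/a)$ is $\psi(x/a)-(x/a)\psi'(x/a)$, which is bounded by $CM$.
\end{proof}

We will use Schur's inequality: if $A$ and $G$ are positive semidefinite, then so is $A\circ G$, and $\|A\circ G\|\leq\|A\|\max_jG_{jj}$.

\begin{lem}\label{lem:var}
Let $(\xi_1,\ldots,\xi_m)$ be normal with correlation matrix $\Omega$, and let $|\phi_j|\leq1$. Then $\mathrm{var}\{m^{-1}\sum_j\phi_j(\xi_j)\}\leq\|\Omega\|/m$.
\end{lem}

\begin{proof}
We may take the $\xi_j$ standard. Let $c_l\in\R^m$ collect the $l$th coefficients of the $\phi_j$ in the orthonormal Hermite basis. The variance equals $m^{-2}\sum_{l\geq1}c_l'\Omega^{\circ l}c_l$. Here $\|\Omega^{\circ l}\|\leq\|\Omega\|$ and $\sum_l\|c_l\|^2\leq m$.
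\end{proof}

\subsection*{The lower bound}

Let $r=\min\{r_*,q\}$, and let $v_1,\ldots,v_r$ be leading orthonormal eigenvectors of $\Gamma\Gamma'$. For $e\in\{-1,1\}^r$, put $v(e)=\sum_le_lv_l$. Partition the indices into $2^r$ groups $J_e$, each of size at least $\lfloor m/2^r\rfloor\geq\lfloor\pi_*m\rfloor$. Define $\mu^\circ_j=\gamma_j'v(e)$ for $j\in J_e$, and
\[
\mu^e=\mu^\circ-\Gamma'v(e).
\]
Then $\mu^e$ vanishes on $J_e$, so $\mu^e/c_n\in\mathcal A(\pi_*)$. Draw $e$ uniformly, and take $\alpha=\mu^e/c_n$ and
\begin{equation}\label{equ:B}
B=-(X'X)^{-1}X'\one_n\alpha' .
\end{equation}
With this choice, $(X'Y,W,\eta)$ is independent of $(e,\zeta)$. Also $\vartheta=\mu^\circ+\Gamma'\tilde\zeta+\eta$, where $\tilde\zeta=\zeta-v(e)$. The Bayes risk is therefore at least that of the posterior mean given $\tilde\zeta$, which is
\[
\frac1m\sum_{l\leq r}\lambda_l\,\E\,\mathrm{var}(e_l\mid v_l'\tilde\zeta).
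\]
Given $e$, the variables $v_l'\tilde\zeta$ are independent $N(-e_l,1)$. We have $\mathrm{var}(e_l\mid v_l'\tilde\zeta)\geq1-|\E(e_l\mid v_l'\tilde\zeta)|$. The right side has expectation twice the Bayes error for guessing $e_l$, that is, $2\Phi(-1)>0.3$. This proves (a).

\subsection*{The upper bound}

For $u\in\R^m$, define
\[
\pi^\circ(u)=\frac1m\sum_jk\Big(\frac{\mu_j+\eta_j-u_j}{s_j},\frac{\sigma_j}{s_j}\Big),\qquad
\bar\pi(u)=\E\pi^\circ(u)=\frac1m\sum_jK\Big(\frac{\mu_j-u_j}{s_j}\Big).
\]
Since $\bar\pi(0)\geq m_0/m$, every $\alpha\in\mathcal A(\pi_*)$ satisfies
\begin{equation}\label{equ:eff}
\bar\pi(0)\geq\pi_*-1/m .
\end{equation}
This is the only property of $\alpha$ used here and in Appendix \ref{app:dec}.

\medskip\noindent\emph{Step 1: there are few possible offsets.}
Let $L=\lfloor1/\pi_*\rfloor$ and $\Delta=(L+1)\pi_*-1>0$. Consider the nonrandom set
\[
\mathcal U=\{u\in\mathcal V:\ \bar\pi(u)\geq\pi_*-2/\omega\},
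\]
which contains $0$. For $u\in\mathcal U$, put $J(u)=\{j:|\mu_j-u_j|\leq C_0s_j/\omega\}$. By the bound on $K$, for a large constant $C_0$ and large $m$,
\[
\frac{|J(u)|}m\geq\pi_*-\frac2\omega-\frac4{C_0^2}\geq\pi_*-\frac\Delta{2(L+1)} .
\]
Any $L+1$ such sets have total size at least $(1+\Delta/2)m$. By Bonferroni's inequality, two of them, say $J(u)$ and $J(\tilde u)$, share at least $\Delta m/(L+1)^2$ indices. On these indices $|u_j-\tilde u_j|\leq C/\omega$. As $u-\tilde u\in\mathcal V$, condition (C3) gives $\|u-\tilde u\|_m\leq C_1/\omega$ for a constant $C_1$.

Take a maximal subset of $\mathcal U$ that contains $0$ and has pairwise distances above $C_1/\omega$. It consists of nonrandom vectors $u^1=0,u^2,\ldots,u^{L'}$ with $L'\leq L$, and every element of $\mathcal U$ is within $C_1/\omega$ of one of them.

\medskip\noindent\emph{Step 2: the candidates lie near these offsets.}
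By (\ref{equ:kb}), $\pi^\circ$ and $\bar\pi$ are $CM$-Lipschitz for $\|\cdot\|_m$, and $\pi^\circ(u)$ is a $CM/\sqrt m$-Lipschitz function of $\eta$. Since $\|\Sigma_\varepsilon\|\leq b$, Gaussian concentration gives
\[
\PP\big(|\pi^\circ(u)-\bar\pi(u)|>M\sqrt\kappa\big)\leq2e^{-m\kappa/C}.
\]
The ball of radius $2\omega$ in $\mathcal V$ has a $\kappa$-net whose log-cardinality is at most $q\log(6\omega/\kappa)=o(m\kappa)$. Also $m\kappa\geq1/\kappa$. So with probability at least $1-C\kappa$,
\begin{equation}\label{equ:unif}
\sup_{u\in\mathcal V,\ \|u\|_m\leq2\omega}|\pi^\circ(u)-\bar\pi(u)|\leq C\kappa^{1/4}.
\end{equation}
On $\mathcal E$, Lemma \ref{lem:ker} gives
\begin{equation}\label{equ:plug}
\sup_{g\in\R^m}|\hat\pi(g)-\pi^\circ(g-f)|\leq C\kappa^{1/4}.
\end{equation}
Let $\mathcal E_1$ be the event that $\mathcal E$ and (\ref{equ:unif}) hold, $\|f\|_m\leq\omega$, and $\|f-\hP f\|_m\leq\kappa^{1/3}$. We have $\E\|f\|_m^8\leq C$, and $\E(\|f-\hP f\|_m^2\mid W)\leq C\kappa$ on $\mathcal E$. Hence $\PP(\mathcal E_1^c)\leq C\omega^{-8}$.

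On $\mathcal E_1$, we get $\hat\pi(\hP f)\geq\bar\pi(0)-C\kappa^{1/12}$, so $\hP f\in\mathcal G$ by (\ref{equ:eff}). In particular $\hat g\in\mathcal G$. Proposition \ref{pro:pca}(a) gives $\|\hat g-\Pi\hat g\|_m\leq C\omega\sqrt\kappa$. The vector $u=\Pi\hat g-f$ lies in $\mathcal V$ and has $\|u\|_m\leq2\omega$. By (\ref{equ:unif}) and (\ref{equ:plug}),
\[
\bar\pi(u)\geq\hat\pi(\hat g)-C\omega\kappa^{1/4}\geq\pi_*-2/\omega .
\]
Thus $u\in\mathcal U$, and for some random index $l\leq L'$,
\begin{equation}\label{equ:near}
\|\hat g-f-u^l\|_m\leq C/\omega .
\end{equation}

\medskip\noindent\emph{Step 3: the smallest candidate is close to the truth.}
Write $\hQ=\hQ_r$, and define
\[
\chi=\max\Big\{0,\ \max_{i:\,\hQ u^i\neq0}\frac{-\langle f,\hQ u^i\rangle_m}{\|\hQ u^i\|_m}\Big\}.
\]
The projections $\hQ$ and $\hP$ commute. So on $\mathcal E_1$, minimality gives $\|\hQ\hat g\|_m\leq\|\hQ\hP f\|_m\leq\|\hQ f\|_m$. With (\ref{equ:near}), we obtain $\|\hQ(f+u^l)\|_m\leq\|\hQ f\|_m+C/\omega$. After squaring, $a=\|\hQ u^l\|_m$ satisfies
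\[
a^2\leq2a\chi+C(1+\|f\|_m)/\omega .
\]
Hence $a\leq2\chi+\{C(1+\|f\|_m)/\omega\}^{1/2}$. Using (\ref{equ:near}) once more,
\begin{equation}\label{equ:chi}
\|\hat f-\hQ f\|_m^2\leq4.1\,\chi^2+C(1+\|f\|_m)/\omega\quad\text{on }\mathcal E_1 .
\end{equation}

If $L=1$, then $\chi=0$. Suppose $L\geq2$, so that $r_*\geq1$ and $L\leq2^{r_*+1}$. The $u^i$ are nonrandom and $f$ is independent of $W$. Given $W$, each ratio in the definition of $\chi$ is therefore a centered normal variable. On $\mathcal E$, by Weyl's inequality and Proposition \ref{pro:pca}(c), its variance is at most
\[
\|\hQ\Gamma'\Gamma\hQ\|/m\leq\big(\lambda_{r+1}+2\|\widehat\Sigma-\Gamma'\Gamma\|\big)/m\leq\bar v:=\lambda_{r+1}/m+C\sqrt\kappa .
\]
It follows that, on $\mathcal E$,
\[
\E(\chi^2\mid W)\leq\bar v\int_0^\infty\min\Big\{1,\frac L2e^{-t/2}\Big\}dt=\bar v\Big(2+2\log\frac L2\Big)\leq3.39\,r_*\bar v .
\]
We always have $\|\hat f-\hQ f\|_m\leq\omega+\|f\|_m$. By the Cauchy--Schwarz inequality, the event $\mathcal E_1^c$ contributes at most $C\omega^{-2}$ to the risk. Since $4.1\times3.39<14$, inequality (\ref{equ:chi}) gives (\ref{equ:tail}).

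Finally, $\|\hat f-f\|_m^2=\|\hat f-\hQ f\|_m^2+\|(I-\hQ)f\|_m^2$. The projection $I-\hQ$ has rank at most $r$ and is independent of $f$, so the last term has expectation at most $\Lambda_r$. Take $r=r_*$ and use $r_*\lambda_{r_*+1}/m\leq\Lambda_{r_*}$. \qed

\section{Proof of Theorem \ref{the:dec}}\label{app:dec}

Assume (\ref{equ:eff}). Put $d_j=K(\mu_j/s_j)\in[0,1]$, $D=\mathrm{diag}(d_j)$ and $d=\sum_jw_jd_j$. By (C2) and the first part of (C5),
\[
\max_jw_j\leq C/m\quad\text{and}\quad d\geq b^{-2}\{\bar\pi(0)-\kappa\}\geq\pi_*/(2b^2).
\]
By (C4), the correlation matrix $\Omega$ of $\vartheta$ satisfies $\|\Omega\|\leq b(\lambda_1+b)\leq C\kappa m$.

Let $y_j=s_j\psi(\vartheta_j/s_j)$. Expand $y_j$ in orthonormal Hermite polynomials of $(f_j+\eta_j)/s_j$, with coefficients $s_jc_{jl}$. By Lemma \ref{lem:ker} and Gaussian integration by parts,
\[
c_{j0}=\Psi(\mu_j/s_j),\qquad c_{j1}=d_j,\qquad\sum_lc_{jl}^2\leq CM^2 .
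\]
So (\ref{equ:herm}) reads $y=y^{(0)}+Df+D\eta+y^{(2)}$, where $y^{(2)}$ collects the terms of degree at least two. We bound the projection of each term onto $\mathcal V$.

\medskip\noindent\emph{Step 1: degrees zero and one.}
We have $\|y^{(0)}\|_m\leq C/\omega$ and $\E\|\Pi D\eta\|_m^2\leq bq/m$. Let $\Pi_j$ be the $j$th column of $\Pi$, and define the $m\times q$ matrices
\[
F_j=\Pi_j\gamma_j',\qquad\tilde F_j=F_j-w_j\Gamma' .
\]
The matrix $\Gamma'(\Gamma\Gamma')^{-1/2}$ has orthonormal columns, so (C5) states that $\|\sum_{j\in J}\tilde F_j\|_F^2\leq\kappa m$ for all $J$. By convexity,
\begin{equation}\label{equ:cut}
\Big\|\sum_j\theta_j\tilde F_j\Big\|_F^2\leq4\kappa m\quad\text{for all }\theta\in[-1,1]^m .
\end{equation}
Since $\Pi Df-df=(\sum_jd_j\tilde F_j)\zeta$, this gives $\E\|\Pi Df-df\|_m^2\leq4\kappa$.

\medskip\noindent\emph{Step 2: higher degrees.}
The covariance matrix of $y^{(2)}$ is $\Sigma\circ G$, where
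\[
G=\Omega\circ G_0,\qquad(G_0)_{ij}=\sum_{l\geq2}c_{il}c_{jl}\Omega_{ij}^{\,l-2}.
\]
The matrix $G_0$ is positive semidefinite, with diagonal entries at most $CM^2$. By Schur's inequality, the same is true of $G$, and $\|G\|\leq CM^2\kappa m$. Write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, so that $\langle F_i,F_j\rangle=\Pi_{ij}\gamma_i'\gamma_j$. Then
\begin{align*}
\E\|\Pi y^{(2)}\|^2&=\mathrm{tr}\{\Pi(\Sigma_\varepsilon\circ G)\}+\sum_{i,j}G_{ij}\langle F_i,F_j\rangle\\
&\leq CM^2q+2\,(w'Gw)\|\Gamma\|_F^2+2\sum_{i,j}G_{ij}\langle\tilde F_i,\tilde F_j\rangle .
\end{align*}
The middle term is at most $CM^2\kappa m$, since $\|w\|^2\leq C/m$. For the last term, we use the positive semidefinite Grothendieck inequality \citep{nesterov}: for positive semidefinite $A$ and $G$,
\[
\sum_{i,j}A_{ij}G_{ij}\leq\frac\pi2\,\max_jG_{jj}\max_{\theta\in\{-1,1\}^m}\theta'A\theta .
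\]
With $A_{ij}=\langle\tilde F_i,\tilde F_j\rangle$ and (\ref{equ:cut}), the last term is also at most $CM^2\kappa m$. As $M^2\kappa=\sqrt\kappa$, Steps 1 and 2 give
\begin{equation}\label{equ:ideal}
\E\|\Pi y-df\|_m^2\leq C/\omega^2 .
\end{equation}

\medskip\noindent\emph{Step 3: estimated quantities.}
Decompose
\[
\hP\hat y-df=\hP(\hat y-y)+\hP(I-\Pi)y+\hP(\Pi y-df)-d(I-\hP)f .
\]
On $\mathcal E$, the first two terms have $\|\cdot\|_m$-norm at most $CM\sqrt\kappa=C\kappa^{1/4}$, by Lemma \ref{lem:ker} and Proposition \ref{pro:pca}. The third is $O_p(1/\omega)$ by (\ref{equ:ideal}), and the fourth is $O_p(\sqrt\kappa)$.

On $\mathcal E$, we also have $m^{-1}\sum_j|\hat h_j-\|\gamma_j\|^2|\leq C\sqrt\kappa$. With Lemma \ref{lem:ker}, this gives
\[
\Big|\hat d-\sum_jw_j\psi'(\vartheta_j/s_j)\Big|\leq C\kappa^{1/4}.
\]
The sum has mean $d$ by (\ref{equ:K}), and variance at most $CM^2\kappa$ by Lemma \ref{lem:var}. Hence $\hat d=d+O_p(\kappa^{1/4})$. Since $d$ is bounded below and $\|f\|_m=O_p(1)$, the theorem follows. \qed

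\section{Proof of Theorem \ref{the:test}}

\subsection*{Part (a)}

By (C4), Lemmas \ref{lem:ker} and \ref{lem:var} and Proposition \ref{pro:pca}, as in the last step above,
\[
\frac1m\sum_j\psi'(t_{ori,j})=\bar\pi(0)+O_p(\kappa^{1/4})
\]
uniformly over $\alpha\in\R^m$. We work on the event that this error is at most $\tau/4$ in absolute value. If the algorithm stops at (S1), then $\mathrm{FDP}=m_0/m\leq\bar\pi(0)\leq3\tau/4$ and $\mathcal R_{ora}\subset\mathcal R$, as required. If $\bar\pi(0)<\tau/4$, it does stop there. It remains to analyze (S2) and (S3) for those $\alpha$ with $\bar\pi(0)\geq\tau/4$.

For such $\alpha$, (\ref{equ:eff}) holds with $\pi_*=\tau/4$. Then $\|\hat f-f\|_m=O_p(\omega^{-1/2})$, by (\ref{equ:tail}) with $r=0$ for the MinFAT, and by Appendix \ref{app:dec} for the DecFAT. The function $2\Phi(-|x|)$ is Lipschitz in $x$ and in $\log|x|$, so
\[
\frac1m\sum_j|p_{adj,j}-p_{ora,j}|\leq C\big(\|\hat f-f\|_m+\|\hat\sigma-\sigma\|_m\big)=O_p(\omega^{-1/2}).
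\]
Put $x=\omega^{-1/5}$, and note that $x=o(\delta_m^2)$. With probability tending to one uniformly in $\alpha$:
\begin{enumerate}[(i)]
\item $|p_{adj,j}-p_{ora,j}|\leq x$ for all but $xm$ indices;
\item $|V_{ora}(t)-m_0t|\leq xm$ for all $t\in[0,1]$;
\item at most $Cxm$ oracle p-values lie in $[\nu-x,\nu+x]$.
\end{enumerate}
Statement (i) is Markov's inequality. The correlation matrix of $\eta$ has norm at most $b^2$, and $mx^3\to\infty$. So (ii) follows from Lemma \ref{lem:var} and Chebyshev's inequality on a grid of mesh $x/2$. If $\nu>0$, (iii) follows in the same way, because each $t_{ora,j}$ has a bounded density. If $\nu=0$, we omit (iii), since then $\hat\pi_{0,adj}=\hat\pi_{0,ora}=1$. In both cases,
\[
|\hat\pi_{0,adj}-\hat\pi_{0,ora}|\leq Cx,\qquad m_0/m\leq\hat\pi_{0,adj}+Cx .
\]

If $\hat t$ exists, (i) and (ii) give
\[
V_{adj}(\hat t)\leq m_0\hat t+3xm\leq\hat\pi_{0,adj}\,m\hat t+Cxm\leq(\tau+\delta_m+Cx/\delta_m)R_{adj}(\hat t).
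\]
So $\mathrm{FDP}(\mathcal R)\leq\tau+2\delta_m$. If $\hat t$ does not exist, the FDP is zero.

The bound on $|\mathcal R_{ora}\setminus\mathcal R|$ is trivial if $R_{ora}(t^*)\leq2\delta_mm$. Otherwise, let $t=\min\{t^*+x,1\}$. By (i), $R_{adj}(t)\geq R_{ora}(t^*)-xm\geq\delta_mm$, and
\[
\hat\pi_{0,adj}\,mt\leq\hat\pi_{0,ora}\,mt^*+Cxm\leq\tau R_{ora}(t^*)+Cxm\leq(\tau+\delta_m)R_{adj}(t).
\]
Hence $\hat t$ exists and $\hat t\geq t$. By (i), $|\mathcal R_{ora}\setminus\mathcal R|\leq xm$. This proves (a).

\subsection*{Part (b)}

Pass to a subsequence on which $\lambda_1\geq cm$ for some $c>0$. Let $v_1$ be a leading unit eigenvector of $\Gamma\Gamma'$, and put
\[
u=\Gamma'v_1,\qquad\delta=(1/2-\tau)/4,\qquad h=\sqrt{c\rho(\delta)} .
\]
Fewer than $\delta m$ indices have $|u_j|<h$. Otherwise, (C3) applied to these indices would give $h^2m>\rho(\delta)\lambda_1\geq h^2m$.

Let $J$ be a set of $\lfloor m/2\rfloor$ indices. For a constant $a>0$, consider the mean vectors
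\[
\mu_j=au_j1_{\{j\in J\}},\qquad\tilde\mu_j=\mu_j-au_j=-au_j1_{\{j\notin J\}},
\]
each with $B$ as in (\ref{equ:B}). Both correspond to elements of $\mathcal A(1/2)$. The law of $Y$ under $\tilde\mu$ is obtained from its law under $\mu$ by shifting $\zeta$ by $-av_1$. The likelihood ratio of this shift has second moment $e^{a^2}$. So for every event $\mathcal B$ determined by the data,
\begin{equation}\label{equ:cont}
\PP_\mu(\mathcal B)\leq e^{a^2/2}\,\PP_{\tilde\mu}(\mathcal B)^{1/2}.
\end{equation}

Let $t_0=\tau(1-\nu)/4$. Choose $a$ so large that a mean of absolute value at least $ah$ gives $p_{ora,j}\leq t_0$ with probability at least $1-\delta$. By Lemma \ref{lem:var}, under either mean vector and with probability tending to one, at least $(1/2-2\delta)m\geq m/4$ alternatives have $p_{ora,j}\leq t_0$. Since $\hat\pi_{0,ora}\leq1/(1-\nu)$, we then have $t^*\geq t_0$, and so $S(\mathcal R_{ora})\geq(1/2-2\delta)m$.

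Suppose that $\mathcal R$ satisfies (\ref{equ:match}) on $\mathcal A(1/2)$. Under $\tilde\mu$, all alternatives lie outside $J$, so
\[
\PP_{\tilde\mu}\big(|\mathcal R\setminus J|\geq(1/2-3\delta)m\big)\to1 .
\]
By (\ref{equ:cont}), the same event has probability tending to one under $\mu$. But under $\mu$, every index outside $J$ is null. Thus $\mathrm{FDP}(\mathcal R)\geq1/2-3\delta=\tau+\delta$ with probability tending to one, which contradicts (\ref{equ:match}). This proves (b).

For the last assertion of the theorem, if $\lambda_1=o(m)$, replace $\kappa$ by $\max\{\kappa,\lambda_1/m\}$ and apply (a). Otherwise apply (b). \qed

\end{document}
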